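# Identifying Hidden Variables in Noisy-Sum and Noisy-Min Networks using Unique Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a unique factorization theorem for bipartite Bayesian networks in which independent finite-state hidden variables send random nonnegative effects to observed variables, each of which records their sum or their minimum. The effect distributions are unknown and nonparametric. For sums they are arbitrary, and for minima they must have positive analytic survival functions. In networks of binary hidden variables, the observed distribution determines every hidden variable with at least three children, including its prior, its children and its effect distributions. This holds on every graph, for any number of hidden variables, and at every parameter value. More generally, identifiability holds among networks in which each $k$-state hidden variable has $k+1$ children on which its states are linearly and multiplicatively independent. We show that $k$ children do not suffice for $k=2,3,4$. For binary hidden variables we also give a polynomial-time structure learning algorithm. It assumes lower bounds on the parameters and a bounded number of common parents for any three observed variables.

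## 1 Introduction

When does a distribution determine the hidden causes that produced it? Jernite, Halpern & Sontag (2013) gave an answer for bipartite noisy-or networks. Under a rank condition, a latent variable can be discovered if it has four children, no two of which share another undiscovered parent. They also exhibited two different networks with the same distribution on three binary variables. They closed by asking about other bipartite networks, with continuous variables or variables of more than two states.

We answer this question for the standard many-valued relatives of noisy-or (Heckerman & Breese, 1996). In a *noisy-sum* network, each disease adds a random amount to a measurement or a count. In a *noisy-min* network, each disease triggers a symptom after a random delay, and the first onset is recorded. Recording only whether each symptom has appeared by a given date turns the latter back into a noisy-or network.

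Our main result (Theorem 1) is that in these models **no condition relating one latent variable to another is needed**. For binary latent variables, with arbitrary effects in the sum model or analytic survival functions in the min model, three children per latent variable suffice. Two latent variables may have the same children, or even the same parameters. A network may have three observed variables and a million latent ones. Three children are already necessary for a single latent variable, so the threshold is optimal. A latent variable with $k$ states is identified by $k+1$ children satisfying a nondegeneracy condition that involves that variable alone, provided competing networks meet the same requirement.

The proof has two parts. We first replace the unknown effect distributions by algebraic curves, using the fact that equality of two networks is a polynomial identity. Each latent variable then defines a hypersurface in a product of curves, and we determine when two such hypersurfaces can share a component. The same argument gives a test that *counts* the binary common parents of a set of observed variables. This test needs no smoothness, and it yields our algorithm for networks of bounded overlap (Theorem 2).

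**Related work.** Guarantees for noisy-or networks with binary observations assume restricted parameters (Kearns & Mansour, 1998), singly-coupled sets (Halpern & Sontag, 2013; Jernite *et al.*, 2013), or random weights and small priors (Arora *et al.*, 2017). Our results use richer observations and do not subsume these.

The closest nonparametric results concern one latent variable with three children (Hall & Zhou, 2003; Allman *et al.*, 2009). Applying them to a network means merging its latent variables and imposing a joint rank condition on exponentially many configurations. For products of low-rank tensors, Gordon *et al.* (2023) prove local identifiability and Oneto & Vannieuwenhoven (2023) prove generic identifiability. In both, the size of the tensor limits the number of factors.

Other work allows dependent latent variables, which we do not, but restricts the graph. Kivva *et al.* (2021) use a mixture oracle and non-nested sets of children. Gu (2025) requires two pure children per latent variable. Lee & Gu (2025) and Zhang *et al.* (2026) relax purity, but their conditions require more than twice as many observed as latent variables. Lin & Xu (2026) characterize the identifiable graphs of Boolean factor models.

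Our irreducibility lemma is in the tradition of the Ehrenfeucht–Pełczyński theorem that $f(x)+g(y)+h(z)$ is irreducible for nonconstant complex polynomials (see Schinzel, 1985). The separate treatment of two-term factors follows the pattern of Ritt (1927). Proving irreducibility by counting points is a standard method, and passing from large grids to curves is familiar from incidence geometry (Elekes & Szabó, 2012).

**Background.** There are $m$ observed variables $x_a$ and finitely many independent latent variables. A latent variable $U$ takes state $s\in\{0,\dots,k_U-1\}$ with prior $p_{U,s}>0$, where $k_U\ge2$. It sends an effect $Y_{U,a}$ to each $a$. Given the latent states, the effects are independent, and the law of $Y_{U,a}$ depends only on the state of $U$. State $0$ sends the neutral effect. Each $x_a$ combines its effects with an independent leak through one of two gates.

| Gate | Values | Neutral effect | $g_t(y)$, for $t\ge0$ |
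|---|---|---|---|
| sum | $[0,\infty)$ | $0$ | $e^{-ty}$ |
| min | $(0,\infty]$ | $\infty$ | $\mathbf 1\{y>t\}$ |

Noisy-max with $L+1$ grades is the min gate on $\{1,\dots,L,\infty\}$ with the order reversed.

Define the *failure functions* $f_{U,a,s}(t)=E[g_t(Y_{U,a})\mid U=s]$, and let $n_a(t)$ be the same expectation for the leak. We assume throughout that these functions are positive, which is automatic for sums. They are nonincreasing, right-continuous, and equal to $1$ at $t=0$. We call $a$ a *child* of $U$ if some $f_{U,a,s}$ is not identically $1$.

Since $g_t$ turns the gate into a product, the negative moments of Jernite *et al.* generalize to

$$N(t)=E\prod_a g_{t_a}(x_a)=\prod_a n_a(t_a)\prod_U F_U(t),\qquad F_U(t)=\sum_s p_{U,s}\prod_a f_{U,a,s}(t_a).\tag{1}$$

The function $N$ and the observed distribution determine each other. We write $t^S$ for $t$ with the coordinates outside $S$ set to zero.

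## 2 Structure learning

### 2.1 Identifying latent variables

A latent variable with four states may be two independent binary variables in disguise. In that case its failure functions satisfy $f_3=f_1f_2$. The following definition excludes such relations.

**Definition 1.** *A child $a$ of a $k$-state latent variable $U$ is **regular** if*

1. *the functions $1,f_{U,a,1},\dots,f_{U,a,k-1}$ are linearly independent, and*
2. *no nonzero integer vector $e$ gives $\prod_{s\ge1}f_{U,a,s}^{\,e_s}\equiv1$.*

*A network is **well-covered** if every $U$ with at least three children has at least $k_U+1$ regular children. It is **analytic** if all failure functions are real analytic on $(0,\infty)$.*

Laplace transforms are analytic, so every noisy-sum network is analytic. For noisy-min, the delays may be Weibull, gamma, log-normal, or finite mixtures of these, possibly with an atom at $\infty$. The family need not be known.

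**Theorem 1.** *Suppose two analytic, well-covered networks with the same gate have the same observed distribution. Then there is a bijection between their latent variables with at least three children. After relabeling nonzero states, matched variables have the same number of states, priors, children and effect distributions.*

If neither network has a latent variable with fewer than three children, Eq. 1 shows that the leaks agree as well. Every child of a binary latent variable is regular, which gives the following.

**Corollary 1.** *Among all noisy-sum networks with binary latent variables, the observed distribution determines every latent variable with at least three children, together with all of its parameters. The same holds among analytic noisy-min networks with binary latent variables.*

### 2.2 Factors on products of curves

If Eq. 1 were a product of irreducible polynomials, uniqueness would be immediate. However, the failure functions are arbitrary, and those of different latent variables may satisfy any algebraic relations. We therefore need a factorization theorem that holds on arbitrary curves.

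Let $X=\prod_aC_a$ be a product of smooth irreducible affine complex curves, with a base point $o=(o_a)$. A *unit* is a regular function with no zeros. A *monomial* is a function $\prod_ah_a(z_a)$, where each $h_a$ is a unit with $h_a(o_a)=1$. A *factor with $k\ge2$ states* is an expression

$$F=\sum_{s=0}^{k-1}p_su_s,\qquad u_s=\prod_ah_{a,s}(z_a),$$

where the $u_s$ are monomials, $u_0=1$, $p_s>0$ and $\sum_sp_s=1$.

A coordinate $a$ is *regular* for $F$ if the $h_{a,s}$ satisfy the two conditions of Definition 1, with linear independence over $\mathbb C$. The factor is *admissible* if it has at least $k+1$ regular coordinates. Write $Z(F)$ for its zero set. A subset of $X$ is an *$a$-cylinder* if membership in it does not depend on $z_a$.

**Lemma 1.** *If $F$ is admissible with $k\ge3$ states, then $Z(F)$ is a nonempty irreducible hypersurface along which $F$ vanishes to order one. It is not an $a$-cylinder for any regular $a$.*

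Two-state factors can be reducible, as $1+u^3$ shows. They can share components only in a restricted way.

**Lemma 2.** *Let $F=p_0+p_1u$ be admissible and let $\Sigma$ be a component of $Z(F)$.*

*(a) For each regular $c$, the projection of $\Sigma$ that forgets $z_c$ is dominant. In particular, $\Sigma$ is not a $c$-cylinder.*

*(b) If an admissible factor $F'$ vanishes on $\Sigma$, then it has two states, $F'=p_0'+p_1'u'$, and $du'/u'=\rho\,du/u$ for a nonzero rational $\rho$.*

Call $F'$ a *rebasing* of $F$ if its terms are $p_su_s/u_{s_0}$, in some order, for some state $s_0$.

**Lemma 3 (unique factorization).** *Let $Q=\prod_iF_i/\prod_jF'_j$, with all factors admissible. Suppose $Q$ is also a product of nonzero rational functions, each of which is independent of at least one regular coordinate of each factor. Then there is a bijection under which each $F'_j$ is a rebasing of the corresponding $F_i$.*

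The supplementary material proves these lemmas and deduces Theorem 1.

### 2.3 Counting common parents

In this subsection and in Section 3, the latent variables are binary. Write $f_{U,a}=f_{U,a,1}$, and let $r_U=p_{U,1}/p_{U,0}$ be the odds of $U$. For a set $A$ of at least three observed variables, define

$$I_A(t)=\prod_{S\subseteq A}N(t^S)^{(-1)^{|A|-|S|}}.\tag{2}$$

For $|A|=3$ this is the ratio of conditional to unconditional pointwise mutual information. Jernite *et al.* compare these two quantities to detect a common parent, and Arora *et al.* (2017) use the logarithm of the ratio.

The leaks cancel from Eq. 2. So does any latent variable for which some $a\in A$ is not a child, as one sees by pairing $S$ with $S\cup\{a\}$. Hence $I_A$ depends only on the common parents of $A$. Let $M(A)$ be their number.

**Lemma 4.** *Let $W\ge1$, $L=(8W^2)^{2W}$, and $0=\tau_0<\dots<\tau_L$. Let $3\le|A|\le4+\log_2W$. Suppose that in each of two networks $A$ has at most $W$ common parents, whose failure functions on $A$ strictly decrease along this grid. If $I_A=I'_A$ on the grid, then $M(A)=M'(A)$. Moreover, there are grid points $(t_a)_{a\in A}$ and a bijection $U\mapsto U'$ of the common parents such that*

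$$r_U\prod_{a\in A}f_{U,a}(t_a)=r_{U'}\prod_{a\in A}f_{U',a}(t_a)\quad\text{for all }U.$$

This removes the need for analyticity when only the graph and the priors are sought.

**Corollary 2.** *Among noisy-min networks with binary latent variables and a strictly decreasing failure function on every edge, the observed distribution determines the children and the prior of each latent variable with at least three children.*

Algorithm 1 assembles the graph from these counts. The *pattern* of a latent variable is its set of children among the variables processed so far.

> **Algorithm 1** COUNT-AND-EXTEND
>
> For each triple $T$ of observed variables with $M(T)>0$:
>
> 1. Start with the empty pattern, of multiplicity $M(T)$, and set $B=\emptyset$.
> 2. For each observed $b\notin T$ in turn:
>    - Let the unknown $w_\pi$ be the number of common parents of $T$ with pattern $\pi$ that have $b$ as a child.
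>    - Solve the equations $\sum_{\pi\supseteq J}w_\pi=M(T\cup J\cup\{b\})$, over all $J\subseteq B$ with $|J|\le\log_2W$.
>    - Update the patterns and their multiplicities. If a pattern has split, add $b$ to $B$.
> 3. Output, with its multiplicity, each set $T\cup\pi$ whose three lowest-numbered elements form $T$.

## 3 Sample complexity analysis

A network has *overlap* at most $W$ if no three observed variables have more than $W$ common parents. Fix $W$, and a known grid $\tau_0,\dots,\tau_L$ as in Lemma 4. Like Jernite *et al.*, we express the sample complexity in terms of the ranges of the parameters. A network is *$\gamma$-graded* if

- every prior lies in $[\gamma,1-\gamma]$;
- every edge has $f_{U,a}(\tau_{j-1})-f_{U,a}(\tau_j)\ge\gamma$ for $1\le j\le L$, and $f_{U,a}(\tau_L)\ge\gamma$;
- every observed variable has $E\,g_{\tau_L}(x_a)\ge\gamma$.

**Theorem 2.** *For each $W$ there is a constant $e(W)$ with the following property. Consider a $\gamma$-graded network with binary latent variables and overlap at most $W$. With probability at least $1-\delta$, Algorithm 1 outputs exactly the sets of children of its latent variables with at least three children. It uses*

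$$O\big(\gamma^{-e(W)}\log(m/\delta)\big)\ \text{samples and}\quad O\big(m^4\gamma^{-e(W)}\log(m/\delta)\big)\ \text{arithmetic operations.}$$

*For the min gate and $W\ge2$, any algorithm for this task that succeeds with probability $2/3$ needs $\Omega(\gamma^{-W})$ samples as $\gamma\to0$. The implied constants depend on $W$.*

The theorem covers sums, minima, and noisy-max with at least $L+1$ grades. It requires no singly-coupled sets, no rank condition and no separation between latent variables. Its constants are large, and we make no claim about practical performance.

## 4 Examples

**Theorem 3.** *For each $k\in\{2,3,4\}$ there are two analytic noisy-min networks on $k$ observed variables that have the same distribution but different latent variables. In both, every latent variable has $k$ states and $k$ regular children.*

**Two states.** The failure for two children is due to Hall & Zhou (2003). For an instance in our model, put $y_a=1-e^{-t_a}$ and observe that

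$$\tfrac12+\tfrac12\left(1-\tfrac{y_1}2\right)\left(1-\tfrac{y_2}2\right)=\tfrac45\left(1-\tfrac{y_1}8\right)\left(1-\tfrac{y_2}8\right)+\tfrac15\left(1-\tfrac{3y_1}4\right)\left(1-\tfrac{3y_2}4\right).$$

The left side is a network with prior $1/2$ and no leak. The right side has prior $1/5$, leaks $1-y_a/8$, and failure functions $(1-3y_a/4)/(1-y_a/8)$.

**Four states.** Let $\vartheta_1,\dots,\vartheta_4$ be Jacobi's theta functions with a fixed nome in $(0,1)$. Let $H$ be one half of the matrix with rows $(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,1,-1)$, $(1,-1,-1,1)$. Jacobi's formula (Whittaker & Watson, 1927, §21.22) gives

$$J(z):=\sum_{j=1}^4\prod_{a=1}^4\vartheta_j(z_a)=2\prod_{i=1}^4\vartheta_3\big((Hz)_i\big).$$

Take

$$\alpha=\epsilon(4,2,1,1),\quad\beta=\epsilon(2,2,1,1),\quad\alpha'=\epsilon(3,1,1,1),\quad\beta'=\epsilon(3,3,1,1).$$

The vectors $H\alpha'$ and $H\beta'$ arise by exchanging the first two entries of $H\alpha$ with those of $H\beta$. Therefore

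$$J(\alpha+y)J(\beta+y)=J(\alpha'+y)J(\beta'+y).\tag{3}$$

We have $\vartheta_1(0)=0<\vartheta_1'(0)$, and the other three functions are positive at $0$. For small $\epsilon$, all four are thus positive on $(0,5\epsilon]$, and $\vartheta_j/\vartheta_1$ decreases there for $j\ne1$.

Put $y_a=\epsilon(1-e^{-t_a})$. Associate with $\alpha$ a latent variable with priors proportional to $\prod_a\vartheta_j(\alpha_a)$, neutral state $j=1$, and failure functions

$$\frac{(\vartheta_j/\vartheta_1)(\alpha_a+y_a)}{(\vartheta_j/\vartheta_1)(\alpha_a)}.$$

Its children are regular, since the theta functions are linearly independent and no two have a common zero.

Form a network from the latent variables of $\alpha$ and $\beta$. Take leaks proportional to $e^{-Ky_a}\vartheta_1(\alpha_a+y_a)\vartheta_1(\beta_a+y_a)$, which decrease when $K$ is large. Then $N$ is proportional to $e^{-K\sum_ay_a}J(\alpha+y)J(\beta+y)$. By Eq. 3 and $N(0)=1$, the network formed from $\alpha'$ and $\beta'$ with the same large $K$ has the same distribution. The four latent variables are distinct, because their failure functions have different poles in $y_1$.

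**Three states.** In the same construction, set the fourth entry of all four vectors to $\pi/2$, fix $y_4=0$, and delete the fourth observed variable. At $\pi/2$, $\vartheta_2$ vanishes and the other three functions are positive. Three states remain, and Eq. 3 still holds. This completes the proof of Theorem 3.

In the last two examples, each latent variable would be identifiable on its own by Kruskal's theorem. The failure comes from combining them.

## 5 Conclusion

In noisy-sum and analytic noisy-min networks, three children identify an independent binary cause however much it overlaps with the others. Since Eq. 1 is the same formula as for noisy-or, the obstacle in noisy-or networks is that each finding takes only two values. We do not know whether $k+1$ is optimal for $k\ge5$, or whether a number of grades polynomial in $W$ suffices. Our algorithm recovers the graph only, and rates for estimating the effect distributions remain open.

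# Supplementary Material

## A Preliminary results

We use the following published facts.

**(P1)** A unit on a product of irreducible complex varieties is a product of units on the individual varieties (Rosenlicht, 1961).

**(P2)** Any finite subset of an irreducible complex variety of positive dimension lies on an irreducible curve in that variety (see Charles & Poonen, 2016).

**(P3)** Suppose the three families of vectors in $\sum_{s=1}^k\alpha_s\otimes\beta_s\otimes\gamma_s$ are each linearly independent. Then the tensor has no shorter decomposition, and its decomposition into $k$ rank-one terms is unique up to order (Kruskal, 1977).

**(P4)** A geometrically irreducible variety of dimension $d$ over a finite field has $(1+o(1))q^d$ points over extensions $\mathbb F_q$, as $q\to\infty$ (Lang & Weil, 1954).

**(P5)** Let $h$ be a unit on a smooth, geometrically irreducible affine curve $C$ over $\mathbb F_q$. Let $\psi$ be a multiplicative character whose order does not divide the order of $h$ at some point at infinity. Then $\sum_{z\in C(\mathbb F_q)}\psi(h(z))=O(\sqrt q)$. The constant depends only on the genus and the number of points at infinity (Weil, 1948; Perel'muter, 1969).

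**(P6)** A subset of $\mathbb C^r$ defined by polynomial equations of degree at most $D$ has at most $D^r$ irreducible components (Bézout's inequality; Heintz, 1983).

**(P7)** Sets defined by first-order formulas over the real field are semialgebraic. A positive semialgebraic function on $(0,\gamma_0]$ is bounded below by a power of $\gamma$ near $0$ (Bochnak *et al.*, 1998).

Since $X$ is smooth, a nonzero rational function with order zero along every irreducible hypersurface is a unit. We also use that the components of a closed $a$-cylinder are $a$-cylinders.

## B Zero sets of factors

**Proof of Lemma 1.** Put $d=k-1\ge2$, so there are at least $d+2$ regular coordinates. For a regular $a$, consider the vectors

$$v_P=(\operatorname{ord}_Ph_{a,s})_{s=1}^d,$$

as $P$ ranges over the points at infinity of $C_a$. They generate a subgroup of finite index in $\mathbb Z^d$. Otherwise some nonzero integer vector $e$ would be orthogonal to all of them. Then $\prod_sh_{a,s}^{e_s}$ would have no zeros or poles on the completed curve, so it would equal $1$, contrary to regularity.

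*Irreducibility.* Since $F(o)=1$, every component of $Z=Z(F)$ has dimension $m-1$. Let $\nu\ge0$ be their number.

The completed curves, their points at infinity, the functions, the priors and the components are all defined over a finitely generated subring of $\mathbb C$. Reduce modulo a maximal ideal outside a suitable proper closed subset of its spectrum. The curves remain smooth and geometrically irreducible, the vectors $v_P$ are unchanged, and the priors remain nonzero. The $\nu$ components remain distinct and geometrically irreducible of dimension $m-1$, and still cover $Z$ (Grothendieck, 1966, §9). By (P4), over extensions of the finite residue field,

$$\#Z(\mathbb F_q)=(\nu+o(1))\,q^{m-1}.\tag{4}$$

We now count these points in a second way. Let

$$\mathcal H=\Big\{w\in(\mathbb F_q^*)^d:\ p_0+\sum_{s=1}^dp_sw_s=0\Big\}.$$

It has $(1+o(1))q^{d-1}$ points. For a character $\chi$ of $(\mathbb F_q^*)^d$, put

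$$\widehat{\mathcal H}(\chi)=\sum_{w\in\mathcal H}\overline{\chi(w)},\qquad S_a(\chi)=\sum_{z\in C_a(\mathbb F_q)}\chi\big(h_{a,1}(z),\dots,h_{a,d}(z)\big).$$

Fourier inversion gives

$$\#Z(\mathbb F_q)=(q-1)^{-d}\sum_\chi\widehat{\mathcal H}(\chi)\prod_aS_a(\chi).\tag{5}$$

Write $\chi=(\psi^{e_1},\dots,\psi^{e_d})$, where $\psi$ has order $q-1$. Call $\chi$ *exceptional* if, for some regular $a$, every $\langle e,v_P\rangle$ is divisible by $q-1$. In that case the order of $\chi$ divides the index of the subgroup generated by the $v_P$. So the number of exceptional characters is bounded independently of $q$. The terms of Eq. 5 fall into three groups.

1. The trivial character contributes $(1+o(1))q^{m-1}$.

2. For a non-exceptional character, (P5) gives $S_a(\chi)=O(\sqrt q)$ at every regular $a$, uniformly in $\chi$. The other $S_a$ are $O(q)$. By Cauchy–Schwarz and Parseval, the average of $|\widehat{\mathcal H}|$ over all characters is at most $(\#\mathcal H)^{1/2}$. These characters therefore contribute
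$$O\big(q^{(d-1)/2}\,q^{m-(d+2)/2}\big)=O(q^{m-3/2}).$$

3. For a nontrivial exceptional character, choose two coordinates of $w$, on one of which $\chi$ is nontrivial, and fix the other $d-2$. If the remaining linear equation has a nonzero constant term, the sum over its solutions is a Jacobi sum up to a phase, and has modulus at most $\sqrt q$. The constant term vanishes for $O(q^{d-3})$ choices, and for none if $d=2$. Each such choice contributes at most $q$. Hence $\widehat{\mathcal H}(\chi)=O(q^{d-3/2})$, and these boundedly many characters contribute $O(q^{m-3/2})$.

Comparison with Eq. 4 gives $\nu=1$.

*No cylinders.* Suppose $Z=C_a\times Y$ with $a$ regular. On the complement of $Z$, (P1) gives $F=\alpha(z_a)\beta(z_{-a})$. Compare coefficients of the linearly independent functions $h_{a,s}$. The coefficient of $h_{a,0}$ is $p_0$, so $\beta$ is constant. Then $\prod_{b\ne a}h_{b,1}$ is constant too. This is impossible, since there is another regular coordinate.

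*Order one.* Put $\omega_{a,s}=dh_{a,s}/h_{a,s}$. For regular $a$, the forms $\omega_{a,1},\dots,\omega_{a,d}$ are linearly independent over $\mathbb C$, because their residue vectors $v_P$ span $\mathbb C^d$. Choose distinct regular coordinates $a_1,\dots,a_d$. The determinant

$$\Delta=\det\big(\omega_{a_i,s}(z_{a_i})\big)_{i,s=1}^d$$

is not identically zero, since each row in turn can be chosen outside the span of the earlier ones.

If $F$ vanished to order at least two along $Z$, then $\sum_{s\ge1}p_su_s\,\omega_{a_i,s}=0$ on $Z$ for all $i$. Thus $\Delta$ would vanish on $Z$, and $Z$ would be a component of its zero set. That set is a $b$-cylinder for any regular $b\notin\{a_1,\dots,a_d\}$, contradicting the previous step. ∎

**Proof of Lemma 2.** Write $u=\prod_ah_a$. The regular coordinates form the set $A$ on which $h_a$ is nonconstant, and $|A|\ge3$.

(a) Once the other coordinates are fixed, the equation $u=-p_0/p_1$ prescribes $h_c(z_c)$. The projection therefore has finite fibers. Its source and target both have dimension $m-1$, so it is dominant.

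(b) Suppose first that $F'$ has at least three states. Then $\Sigma=Z(F')$ by Lemma 1. Choose a prime $\ell$ so large that each $h_a$, $a\in A$, has a zero at infinity whose order is not divisible by $\ell$. For each $a\in A$, replace $C_a$ by the cover $y_a^\ell=h_a(z_a)$, which is smooth and irreducible, and lift the base point.

The pullback of $F'$ is still admissible. By Lemma 1, the preimage $\tilde\Sigma$ of $\Sigma$ is irreducible. The function $y=\prod_{a\in A}y_a$ satisfies $y^\ell=-p_0/p_1$ on $\tilde\Sigma$, so it is a nonzero constant there. But multiplying one $y_a$ by a primitive $\ell$th root of unity preserves $\tilde\Sigma$ and changes $y$. This is a contradiction.

Hence $F'=p'_0+p'_1u'$, with $u'=\prod_ah'_a$. Put $\omega_a=dh_a/h_a$ and $\omega'_a=dh'_a/h'_a$. Both $u$ and $u'$ are constant on $\Sigma$. At a general point $z\in\Sigma$, both $du/u$ and $du'/u'$ therefore annihilate the tangent hyperplane. The former is nonzero by (a). So

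$$\omega'_a(z_a)=\lambda(z)\,\omega_a(z_a)\quad\text{for every }a.$$

By (a) and $|A|\ge3$, the component $\Sigma$ dominates the product of any two of the curves. It follows that $\omega'_a=0$ for $a\notin A$. For distinct $a,b\in A$, it follows that

$$(\omega'_a/\omega_a)(z_a)=(\omega'_b/\omega_b)(z_b)$$

identically. These ratios are thus a single constant $\rho$. It is rational because the residues are integers, and nonzero because $u'$ is nonconstant. ∎

## C Unique factorization

**Proof of Lemma 3.** The zeros and poles of a rational function independent of $z_a$ are $a$-cylinders. By Lemmas 1 and 2(a), the second expression for $Q$ therefore has order zero along every component of every factor. The first expression has no other zeros or poles. So $Q$ is a unit.

*Factors with at least three states.* Let $F$ be such a factor, on either side. Some factor $F'$ on the other side vanishes on $Z(F)$. By Lemma 2(b), with the roles exchanged, $F'$ cannot have two states. By Lemma 1, $F/F'$ is a unit, and by (P1) it is a monomial $w$. Hence

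$$\sum_sp_su_s=\sum_sp'_s\,wu'_s.$$

Divide the coordinates into three blocks, each containing a regular coordinate of $F$. By (P3), $F'$ has at least as many states as $F$. By symmetry the numbers are equal, and (P3) then matches the terms. Evaluation at $o$ matches the priors. The term with $u'_0=1$ shows that $w=u_{s_0}$ for some $s_0$.

Thus $F'$ is a rebasing of $F$. Cancel this pair, which leaves $Q$ a unit, and repeat.

*Factors with two states.* Group the remaining factors from both sides into classes, according to whether their forms $du/u$ are nonzero rational multiples of each other. By Lemma 2(b), different classes share no component. The quotient $Q_1$ formed from one class is therefore a unit, and so a monomial.

Fix a monomial $u$ of this class. Near $o$, let $\zeta=\log u$, with $\zeta(o)=0$. Every factor of the class has the form $p_0+p_1e^{\rho\zeta}$, so $\log Q_1=G(\zeta)$ for an analytic function $G$. But $\log Q_1$ is also a sum of functions of single coordinates. Taking the mixed derivative in two regular coordinates gives $G''=0$. By analytic continuation, there is a $\beta$ such that

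$$\prod_i\big(p_{i,0}+p_{i,1}e^{\rho_i\zeta}\big)=e^{\beta\zeta}\prod_j\big(p'_{j,0}+p'_{j,1}e^{\rho'_j\zeta}\big)\qquad(\zeta\in\mathbb C).$$

The zeros of $p_0+p_1e^{\rho\zeta}$ have real part $\rho^{-1}\log(p_0/p_1)$. Their imaginary parts are the odd multiples of $\pi/|\rho|$.

Choose a factor whose $|\rho|$ is largest over both sides. Its zero at height $\pi/|\rho|$ is a zero of a factor on the other side, which must have $|\rho'|=|\rho|$. Comparing real parts shows that the two factors are equal if $\rho'=\rho$, and have exchanged priors if $\rho'=-\rho$. In both cases one is a rebasing of the other. Cancel them, adjust $\beta$, and repeat. ∎

**Proof of Theorem 1.** We may assume $m\ge3$. Call a latent variable *large* if it has at least three children. For each $a$, let $\phi_a(t)$ list the values at $t$ of all failure functions at $a$ of the large variables of both networks. Include the constant functions of state $0$. The quotient of the large factors of the first network by those of the second is a rational function $Q$ of the vectors $v_a=\phi_a(t_a)$.

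*A polynomial identity.* By Eq. 1, this quotient is a product of positive functions of at most two of the $t_a$, each equal to $1$ at the origin. Every such function satisfies the following identity, by direct substitution, and hence so does their product:

$$Q(v)\prod_aQ(v^{\{a\}})^{m-2}=\prod_{a<b}Q(v^{\{a,b\}}).\tag{6}$$

Here $v^S$ replaces each $v_c$, $c\notin S$, by $\phi_c(0)=\mathbf 1$. Clearing denominators gives a polynomial equation $P(v_1,\dots,v_m)=0$.

Let $V_a$ be the Zariski closure of $\phi_a((0,\infty))$ in the torus of complex vectors with nonzero entries. It is irreducible, because analytic functions on an interval have no zero divisors. It contains $\mathbf 1$ by right-continuity. Taking closures one argument at a time shows that $P$ vanishes on $\prod_aV_a$.

*Choice of curves.* Choose a finite set $T_a\subset[0,\infty)$ containing $0$, with three properties.

1. Any two listed functions that are unequal differ somewhere on $T_a$.
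2. If $a$ is regular for $U$, the functions $f_{U,a,s}$ are linearly independent on $T_a$.
3. If $a$ is regular for $U$, then at some $t\in T_a$ the numbers $\log f_{U,a,s}(t)$, $s\ge1$, are linearly independent over $\mathbb Q$.

For the third property, note that each nonzero rational combination of the logarithms is a nonzero analytic function. Together these combinations exclude only countably many $t$.

By (P2), some irreducible curve in $V_a$ contains $\phi_a(T_a)$. Let $C_a$ be its normalization, and let $o_a$ lie above $\mathbf 1$. If $V_a$ is a point, take any curve with the constant map to that point.

Each large latent variable now defines a factor on $\prod_aC_a$, which is admissible by properties 2 and 3. Eq. 6 holds on this product, and all its terms equal $1$ at $o$. It expresses $Q$ as a product of nonzero rational functions of at most two coordinates. Every factor has at least three regular coordinates, so Lemma 3 matches the factors up to rebasing.

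*The neutral state.* Suppose the factor of $U$ is rebased at $s_0\ne0$. Then $1/u_{s_0}$ is a monomial of the other network. At a regular child $a$, property 1 gives a $t\in T_a$ with $f_{U,a,s_0}(t)<1$. A failure function of the other network would exceed $1$ at $t$, which is impossible.

So matched variables have the same priors, and their failure functions agree on every $T_a$. By property 1 they agree everywhere. Failure functions determine the effect distributions and the children. ∎

## D Correctness of the counting test

**Proof of Lemma 4.** We may assume that $A$ has a common parent in at least one network. For $a\in A$, let $\phi_a(t)$ list the failure functions at $a$ of the common parents in both networks. This vector has at most $2W$ entries. The set $G_a=\{\phi_a(\tau_j):0\le j\le L\}$ has $L+1$ points, any two of which differ in every entry.

Let $Q$ be the quotient of the two products of factors, as a function of $(v_a)_{a\in A}$. On $\prod_aG_a$ we have

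$$\prod_{S\subseteq A}Q(v^S)^{(-1)^{|A|-|S|}}=1.\tag{7}$$

Clear denominators to get a polynomial equation $P=0$. There are $2^{|A|-2}\le4W$ subsets of each parity that contain a given $a$. Hence $P$ has degree at most $8W^2$ in $v_a$.

We replace the sets $G_a$ by curves one at a time, preserving the vanishing of $P$. At the step for $a$, let $V$ be the set of all $v_a$ for which $P$ vanishes whenever the other arguments lie in their current sets. Then $G_a\subseteq V$. By (P6), $V$ has at most $(8W^2)^{2W}=L$ components. Two points of $G_a$ therefore lie on one component, and by (P2) on an irreducible curve within it. Replace $G_a$ by the part of this curve that lies in the torus. Every entry of $v_a$ is nonconstant on it.

Normalize the curves. On each, take a base point above the earlier of the two grid points, say $\phi_a(t_a)$. After division by a positive constant, each common parent $U$ gives an admissible two-state factor, with odds $r_U\prod_af_{U,a}(t_a)$ and with every coordinate regular.

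The terms of Eq. 7 with $S\ne A$ are positive at the base point, and each omits a coordinate. So Lemma 3 matches the factors. A nontrivial rebasing would replace a monomial by its reciprocal. This is impossible, because every entry decreases between the two chosen grid points. The matched factors thus have equal odds. ∎

**Proof of Corollary 2.** Take two such networks with the same distribution, and let $W$ exceed $2^m$ and both numbers of latent variables. Fix $A$ with $|A|\ge3$. Apply Lemma 4 along a sequence of grids with $\tau_L\to0$. One bijection occurs infinitely often, and the failure functions tend to $1$ on these grids. So the common parents of $A$ have the same multiset of priors in both networks. Downward induction on $A$ gives the same conclusion for the latent variables whose set of children is exactly $A$. ∎

## E Sample complexity analysis

**Proof of Theorem 2.** All implied constants, including those in exponents, depend only on $W$.

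*A gap between counts.* Fix a size $|A|$ allowed by Lemma 4. For $0\le M\le W$, let $\Theta_M(\gamma)$ consist of the priors and grid values of $M$ common parents that satisfy the first two conditions of being $\gamma$-graded. This set is a product of intervals and simplices. It is nonempty for $\gamma\le1/(L+1)$, which we may assume. Each $\theta\in\Theta_M(\gamma)$ gives a table $I(\theta)$ of values of Eq. 2 on the grid. Put

$$\eta(\gamma)=\min\big\{\|I(\theta)-I(\theta')\|_\infty:\ \theta\in\Theta_M(\gamma),\ \theta'\in\Theta_{M'}(\gamma),\ M\ne M'\big\}.$$

By Lemma 4 and compactness, $\eta(\gamma)>0$. The function $\eta$ is semialgebraic and nondecreasing. By (P7), there is an $e_0=e_0(W)$ with $\eta(\gamma)\ge\gamma^{e_0}$ for all these $\gamma$ and all allowed sizes $|A|$.

*Estimating the counts.* For a binary latent variable, $F_U(t^S)\ge\prod_{a\in S}F_U(t^{\{a\}})$, since nonincreasing functions of $U$ are positively correlated. So $N(t^S)\ge\gamma^{|S|}$ on the grid.

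Each $N(t^S)$ is the mean of a statistic with values in $[0,1]$, and $m^{O(1)}$ such means are needed. By Hoeffding's inequality and a union bound, $\gamma^{-O(1)}\log(m/\delta)$ samples estimate all the tables $I_A$ within $\gamma^{e_0}/5$, with probability at least $1-\delta$.

Every $F_U$ lies in $[\gamma,1]$, so $\theta\mapsto I(\theta)$ has Lipschitz constant $\gamma^{-O(1)}$. A net of size $\gamma^{-O(1)}$ in each $\Theta_M(\gamma)$ therefore approximates all its tables within $\gamma^{e_0}/5$.

Return the $M$ whose net gives the table closest to the estimate. The correct $M$ achieves distance at most $2\gamma^{e_0}/5$. Every other $M$ has distance at least $4\gamma^{e_0}/5$. Hence all counts are correct.

*Assembling the graph.* A triple has at most $W$ patterns, so fewer than $W$ variables are ever added to $B$. By construction, distinct patterns have distinct intersections with $B$. Every queried set has size at most $4+\log_2W$, and the true numbers $w_\pi$ satisfy the equations of Algorithm 1.

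For uniqueness, we claim that a nonzero function $w$ on the subsets of $B$, with $\sum_{\pi\supseteq J}w_\pi=0$ whenever $|J|\le r$, has at least $2^{r+1}$ nonzero values. The equation for $J=\emptyset$ forces at least two, which settles $r=0$. For $r\ge1$, split the support according to an element on which two of its members differ. Both parts satisfy the equations for $r-1$, and induction proves the claim.

With $r=\lfloor\log_2W\rfloor$ we have $2^{r+1}>W$, so the difference of two solutions is zero. Each latent variable with at least three children is thus output exactly once, by the triple of its three lowest-numbered children. There are $O(m^4)$ counts, which gives the running time.

*Lower bound.* The polynomial $R(u)=\prod_{i=1}^{W-1}(1+iu)$ has simple negative roots. For a small constant $c>0$, the polynomial $R(u)+cu^W$ therefore has $W$ real roots. They are negative because its coefficients are positive. Write it as $\prod_{i=1}^W(1+\rho_iu)$, with $\rho_i>0$.

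Take three observed variables with no leaks. Give every edge the same failure function, with $f(\tau_j)=1-j/(L+1)$. One fully connected network has $W-1$ latent variables with odds $\lambda i$. The other has $W$ latent variables with odds $\lambda\rho_i$. If $\lambda$ is a sufficiently large constant multiple of $\gamma$ and $\gamma$ is small, both networks are $\gamma$-graded.

In both networks, the observations depend in the same way on the number of active latent variables. The two laws of this number have generating functions

$$\frac{R(\lambda u)}{R(\lambda)}\qquad\text{and}\qquad\frac{R(\lambda u)+c\lambda^Wu^W}{R(\lambda)+c\lambda^W}.$$

Their total variation distance is at most $c\lambda^W=O(\gamma^W)$. Distinguishing the two networks with probability $2/3$ therefore takes $\Omega(\gamma^{-W})$ samples. ∎
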